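# Distribution-Free Improvement of the Empirical Mean Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean residual life function from a complete sample, under squared error integrated with respect to the life distribution. An explicit shrinkage of the empirical estimator is shown to have strictly smaller risk for every $n\ge2$ and every continuous life distribution with finite variance, although no such improvement is possible at any single age. A second estimator keeps this guarantee, and its efficiency relative to the empirical estimator tends to infinity at each gamma distribution, each lognormal distribution and each Weibull distribution with shape at most 2. For Weibull shape above 2, no estimator with the guarantee can have unbounded efficiency. Exact risk ratios illustrate the first estimator.

## 1. Introduction

Suppose that a lifetime $X$ has a continuous distribution $F$ on $(0,\infty)$, and write $\overline F=1-F$. The mean residual life (MRL) at an age $x$ with $\overline F(x)>0$ is

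$$e(x)=E(X-x\mid X>x)=\frac1{\overline F(x)}\int_x^\infty\overline F(u)\,du .\tag{1.1}$$

It is the best mean square forecast of the time left to a unit of age $x$, which accounts for its use in burn-in, replacement and insurance. If $N(x)$ members of a complete sample $X_1,\dots,X_n$ exceed $x$, the empirical estimator of Yang (1978) is

$$e_n(x)=\frac1{N(x)}\sum_{i=1}^n(X_i-x)_+,\qquad e_n(x)=0\ \text{ if }N(x)=0.\tag{1.2}$$

Hall and Wellner (2017) develop its limit theory on the whole half-line.

Many competitors have been suggested. Na, Kim and Park fit a piecewise linear failure rate by maximum likelihood, following Klotz (1982). Their estimator is first-order equivalent to $e_n$ on compact intervals inside the support. Their simulations show small reductions of mean squared error at the deciles of two Weibull and two gamma distributions, the largest occurring at the last decile. Other smooth estimators appear in Chaubey and Sen (1999), Mugdadi and Teweldemedhin (2013) and Fauzi and Maesono (2020). Kochar, Mukerjee and Samaniego (2000) treat monotone MRL. These comparisons with $e_n$ are asymptotic or numerical, and we know of no estimator that has been proved better than $e_n$ for every continuous $F$ with finite variance.

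We ask whether such an estimator exists, and how large its advantage can be. Replacing the nine deciles by all quantiles of $F$ leads to the risk and relative efficiency

$$R_n(\delta,F)=E\int\{\delta(x)-e(x)\}^2\,dF(x),\qquad \operatorname{eff}_n(\delta,F)=\frac{R_n(e_n,F)}{R_n(\delta,F)}.\tag{1.3}$$

For $n\ge2$ we construct an estimator whose efficiency exceeds 1 at every continuous $F$ with finite variance. This is a Stein effect, because $e_n(x)$ is admissible in that class at each fixed age. We then show that the advantage need not be of second order. A modification that still beats $e_n$ throughout the class has efficiency tending to infinity at every gamma and lognormal distribution and every Weibull distribution with shape at most 2. These include all four distributions simulated by Na, Kim and Park. The bound 2 cannot be raised.

The nearest earlier results concern the distribution function, for which Brown (1988) and Yu (1989) prove inadmissibility of the usual invariant estimators under Cramér–von Mises type losses. Our starting point is the known identity $\operatorname{Var}X=Ee(X)^2$ (Pyke, 1965; Hall and Wellner, 1981), in the martingale form of Efron and Johnstone (1990). The second construction borrows the geometry of James and Stein (1961) and the block thresholding of Hall, Kerkyacharian and Picard (1998) and Cai (1999).

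Section 2 defines the estimators and states the results, which are proved in Section 3. Section 4 gives exact numerical comparisons.

## 2. The Proposed Estimators

Put $h_m=1/(m+1)-1/(n+1)$, and let $X_{(1)}$ be the smallest observation. The first estimator is

$$\tilde e(x)=\Big(1-\frac{h_{N(x)}}3\Big)e_n(x)+\frac{e_n(X_{(1)})}{8n(n+1)^2}\,I(x<X_{(1)}).\tag{2.1}$$

The shrinkage produces the gain. The very small second term protects against distributions with a rare group of early failures.

The second estimator may use a fixed number $K\ge0$ of *pilots* $g_1,\dots,g_K$. A pilot is any estimate of the function $e$ computed from the $\lfloor n/2\rfloor$ smallest observations, such as the MRL of a fitted Weibull distribution. Let

$$d=(\log\log n)^4,\qquad r=\lceil\exp\sqrt d\,\rceil,\qquad m_l=\lceil\exp(ld)\rceil .$$

The *blocks* are the sets $B_l=\{m_l,\dots,m_{l+1}-1\}$ with $l\ge2$ and $2m_{l+1}\le n$. When a block is fixed we write $p=m_{l-1}$ and $q=m_{l+1}$.

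For an age $x$ different from the observations, arrange $x,X_1,\dots,X_n$ as $z_0>z_1>\dots>z_n$, so that $x=z_{N(x)}$. Define $\hat e_0=0$ and

$$\hat e_m=\frac1m\sum_{j<m}(z_j-z_m)=\frac1m\sum_{j<m}(j+1)(z_j-z_{j+1}).$$

Suppose that $N(x)\in B_l$. Fitting a constant failure rate by maximum likelihood to the $q$ failures preceding the block gives the mean life

$$\gamma=\frac1q\sum_{j=q}^{2q-1}(j+1)(z_j-z_{j+1})=2\hat e_{2q}-\hat e_q .$$

Among the *candidates* $g_0\equiv\gamma,g_1,\dots,g_K$, let $g$ be the first that minimizes the sum in (C3) below. The block is *accepted* if

(C1) $\hat e_j\le r(z_r-z_{2r})$ for $r\le j\le q$,

(C2) $|\hat e_j-\gamma|\le\gamma/d$ for $p\le j\le q$,

(C3) $\sum_{m\in B_l}\{\hat e_m-g(z_m)\}^2\le\frac32\gamma^2d$.

Under (C2), $\gamma^2d$ is the anticipated sampling noise in the block, and (C3) asks that the residual be not much larger. Condition (C1) ensures that the gain from (2.1) can pay for a wrong acceptance. We set

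$$e^*(x)=\begin{cases}g(x)&\text{if }n\ge n_0\text{ and }N(x)\text{ lies in an accepted block},\\ \tilde e(x)&\text{otherwise},\end{cases}\tag{2.2}$$

where $n_0$ is a constant depending only on $K$.

Let $\Lambda=-\log\overline F$, $Q(t)=F^{-1}(1-\exp(-t))$ and $\varphi(t)=e(Q(t))$, extended to $t=0$ by right limits. Thus $\varphi$ is the MRL on the cumulative failure rate scale. We use the following assumptions.

A1. $F$ is a continuous life distribution.

A2. $\operatorname{Var}X<\infty$.

A3. For some $C$ and all $t\ge1$, $s\ge0$,
$$|\log\varphi(t+s)-\log\varphi(t)|\le C(1+s)/\sqrt t,\qquad t\varphi(t)^2\le C(t+s)\varphi(t+s)^2 .$$

A4. For some pilot $g_i$ and some $k$,
$$\sup_{1\le\Lambda(x)\le\log n}|g_i(x)/e(x)-1|=O_P\big(n^{-1/2}(\log n)^k\big).$$

The first two theorems need only A1 and A2. Their bounds involve the strictly positive quantity

$$D_n(F)=\int\Big(\frac{e(x)F(x)}{1+n\overline F(x)}\Big)^2dF(x).$$

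**THEOREM 2.1** For every $n\ge2$ and every $F$ satisfying A1–A2,
$$R_n(\tilde e,F)\le R_n(e_n,F)-D_n(F)/1350 .$$

**THEOREM 2.2** The constant $n_0=n_0(K)$ can be chosen so that, for all pilots, every $n\ge2$ and every $F$ satisfying A1–A2,
$$R_n(e^*,F)\le R_n(e_n,F)-D_n(F)/2700 .$$

**THEOREM 2.3** Fix $F$ satisfying A1–A2, and let $n\to\infty$.

(a) If $\overline F$ is regularly varying with index $-\nu<-2$, then $\liminf\operatorname{eff}_n(\delta,F)>1$ for both $\delta=\tilde e$ and $\delta=e^*$.

(b) If $e(x)=e_\infty+O(\overline F(x)^\beta)$ as $x\to\infty$, with $e_\infty,\beta>0$, then $\liminf\operatorname{eff}_n(e^*,F)\ge1+2\beta$. No pilot is needed.

(c) If A3–A4 hold, then $\operatorname{eff}_n(e^*,F)\to\infty$. With one fixed choice of three pilots, this applies to every gamma distribution, every lognormal distribution and every Weibull distribution with shape at most 2.

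**THEOREM 2.4** (a) Fix $n$ and $x>0$. Suppose that an estimator of $e(x)$ has mean squared error no larger than that of $e_n(x)$ for every $F$ satisfying A1–A2 with $\overline F(x)>0$. Then it equals $e_n(x)$ for Lebesgue almost every sample.

(b) Suppose that $\operatorname{eff}_n(\delta_n,G)$ is bounded away from zero over all $n\ge2$ and all $G$ satisfying A1–A2. Let $F$ satisfy A1–A2. If $\int e^2\,dF/\overline F<\infty$, or if $\overline F$ is regularly varying with index $-\nu<-2$, then $\limsup\operatorname{eff}_n(\delta_n,F)<\infty$. The first case includes every Weibull distribution with shape above 2.

## 3. Proof of Theorems

Assume A1–A2. The function $V=Q+\varphi$ equals $\exp(t)\int_t^\infty Q(s)\exp(-s)\,ds$. Together with (1.1), this shows that

$$V(t')-V(t)=\int_t^{t'}\varphi,\qquad\text{and}\qquad\varphi(t)\exp(-t)\ \text{ is positive and nonincreasing.}\tag{3.1}$$

In particular, $\varphi$ is bounded away from $0$ and $\infty$ on bounded intervals.

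Take $x$ to be an independent draw from $F$. Then $z_0>\dots>z_n$ is an ordered sample of size $n+1$, and the rank of $x$ is uniform and independent of it. Write

$$t_j=\Lambda(z_j),\quad u_j=\overline F(z_j),\quad\varphi_j=\varphi(t_j)=e(z_j),\quad\varepsilon_j=\hat e_j-\varphi_j,\quad a_j=E\varphi_j^2,\quad A_m=\sum_{j<m}a_j .$$

If $\delta_m$ is the value of one of our estimators when $x=z_m$, and $w_j$ are any constants, then

$$(n+1)R_n(\delta,F)=\sum_{m=0}^nE(\delta_m-\varphi_m)^2,\qquad\sum_{j=0}^nw_ja_j=(n+1)\int e(x)^2\,Ew_{N(x)}\,dF(x).\tag{3.2}$$

Let $\mathcal F_j=\sigma(z_j,\dots,z_n)$. By Rényi's representation, $\omega_j=(j+1)(t_j-t_{j+1})$ is standard exponential and independent of $\mathcal F_{j+1}$. The letters $\omega,\omega'$ denote further independent standard exponential variables. For $0\le j<n$ put

$$\eta_j[\psi]=(j+1)\int_{t_{j+1}}^{t_j}\psi(t)\,dt-\psi(t_j).$$

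Until the proof of Theorem 2.3, constants $c,C$ and the phrase "for large $n$" do not depend on $F$, the pilots or the block. We often use that every power of $\log n$ is $o(r)$, and every power of $r$ is $o(\exp(cd))$.

**LEMMA 3.1** (i) Let $\psi$ be $\varphi$, or a bounded nonnegative $\mathcal F_{j+1}$-measurable function. Given $\mathcal F_{j+1}$, the variable $\eta_j[\psi]$ has mean zero and variance $E\{\psi(t_j)^2\mid\mathcal F_{j+1}\}$. If $\psi\le s$, then $|\eta_j[\psi]|\le s(1+\omega_j)$ and
$$E\{\exp(\lambda\eta_j[\psi])\mid\mathcal F_{j+1}\}\le\exp(C\lambda^2s^2)\qquad\text{for }|\lambda|s\le1/2 .$$

(ii) For $m\ge1$, $m\varepsilon_m=\sum_{j<m}\eta_j[\varphi]$. Hence $E(\varepsilon_m\mid\mathcal F_m)=0$ and $E\varepsilon_m^2=A_m/m^2$.

(iii) $R_n(e_n,F)\le3\int e^2\min\{1,1/(n\overline F)\}\,dF$.

**PROOF** Given $\mathcal F_{j+1}$, $\eta_j[\psi]$ has the form $\int_0^\omega f-f(\omega)$. Fubini's theorem gives $E\int_0^\omega f=Ef(\omega)$ and $E(\int_0^\omega f)^2=2E\{f(\omega)\int_0^\omega f\}$, which yield the mean and variance. For $\psi=\varphi$ all terms are finite, since Hardy's inequality gives $EV(\omega)^2\le4EX^2$. The exponential bound follows by Taylor expansion.

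By (3.1) and summation by parts, $\sum_{j<m}\eta_j[\varphi]=\sum_{j<m}z_j-mV(t_m)=m\varepsilon_m$. This proves (ii).

Consequently $(n+1)R_n(e_n,F)=a_0+\sum_{m\ge1}A_m/m^2\le3\sum_ja_j/(j+1)$. Now use (3.2) and $E\{1/(N(x)+1)\}\le\min\{1,1/(n\overline F(x))\}$. □

From here on $S=nD_n(F)$.

**LEMMA 3.2** If $u=\exp(-t)\in(0,1)$, then
$$\varphi(t)^2\le CS\,\frac{(1+nu)^2}{nu(1-u)^3}.$$

**PROOF** Restrict the integral defining $D_n(F)$ to the ages with $u\le\overline F\le u+u(1-u)/2$. There $F\ge(1-u)/2$ and $1+n\overline F\le\frac32(1+nu)$, while $e\ge\frac23\varphi(t)$ almost surely by (3.1). □

For a fixed block, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to vectors indexed by $B_l$. Let $\psi_l$ be $\varphi$ truncated to the range $[(1-3/d)\gamma,(1+3/d)\gamma]$, and put
$$\zeta_m=\frac1m\sum_{j=p}^{m-1}\eta_j[\psi_l],\qquad m\in B_l .$$
Note that $\gamma$, $\psi_l$ and all candidates are $\mathcal F_q$-measurable.

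**LEMMA 3.3** Let $0<\kappa<1$, and let $\theta_m$ be $\mathcal F_m$-measurable for $m\in B_l$. For large $n$,
$$P\big\{\|\theta\|^2\le\gamma^2m_l/2,\ \ \|\theta+\zeta\|^2<(1-\kappa)(\|\theta\|^2+\gamma^2d)\big\}\le2\exp(-cd).$$
Both $c>0$ and the lower bound on $n$ depend only on $\kappa$.

**PROOF** Condition on $\mathcal F_q$ and rescale so that $\gamma=1$. The variables $\xi_j=\eta_j[\psi_l]$, taken in decreasing order of $j$, are martingale differences with conditional variances in $[(1-3/d)^2,2]$.

We have $\langle\theta,\zeta\rangle=\sum_j\Theta_j\xi_j$, where $\Theta_j=\sum_{m\in B_l,\,m>j}\theta_m/m$ is $\mathcal F_{j+1}$-measurable. The dual form of Hardy's inequality gives $\sum\Theta_j^2\le4\|\theta\|^2$. Let $\Theta_j'$ be $\Theta_j$ truncated to $[-1,1]$. When $\|\theta\|^2\le m_l/2$, the Cauchy–Schwarz inequality gives $\Theta_j'=\Theta_j$.

For $0<\lambda\le1/4$, the variable $\exp(-\lambda\sum\Theta'_j\xi_j-C\lambda^2\sum\Theta_j'^2)$ has mean at most 1. Choose $\lambda$ with $8C\lambda\le\kappa$. Outside an event of probability $\exp(-\lambda\kappa d/4)$, the bound $\|\theta\|^2\le m_l/2$ then implies
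$$-2\langle\theta,\zeta\rangle\le\kappa\|\theta\|^2+\kappa d/2 .\tag{3.3}$$

Next fix a large integer $L$. The block contains at least $(d-1)/\log L-1$ disjoint intervals $I=\{a,\dots,La-1\}$. With $T_m=\sum_{j=a}^{m-1}\xi_j$ and sums over $m\in I$,
$$\sum\zeta_m^2\ \ge\ Y_I:=\min_{y}\sum\frac{(T_m-y)^2}{m^2}=\sum\frac{T_m^2}{m^2}-\frac{(\sum T_m/m^2)^2}{\sum m^{-2}} .$$

Given $\mathcal F_{La}$, the first term on the right has mean at least $(1-3/d)^2(\log L-2)$. In the second, the numerator has mean at most $2\sum_{j\ge a}j^{-2}\le4/a$, and the denominator is at least $1/(2a)$. Thus $E(Y_I\mid\mathcal F_{La})\ge(1-\kappa/8)\log L$ for large $L$ and $n$.

Burkholder's inequality bounds the conditional fourth moment of $T_m$ by $Cm^2$, so $E(Y_I^2\mid\mathcal F_{La})\le C\log^2L$. Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, a small fixed $\lambda>0$ satisfies
$$E\{\exp(-\lambda Y_I)\mid\mathcal F_{La}\}\le\exp\{-\lambda(1-\kappa/4)\log L\}.$$
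Each $Y_I$ is $\mathcal F_a$-measurable. Successive conditioning and Markov's inequality give $\|\zeta\|^2\ge(1-\kappa/2)d$ outside an event of probability $\exp(-cd)$. Combining this with (3.3) proves the lemma. □

**PROOF OF THEOREM 2.1** First omit the second term of (2.1), and put $y_m=h_m/3$. By Lemma 3.1(ii), the expected loss at an index $m\ge1$ is $(1-y_m)^2A_m/m^2+y_m^2a_m$. The loss at $m=0$ is unchanged. The saving in the sum (3.2) is therefore $\sum_{j<n}w_ja_j$, where
$$w_j=\sum_{m=j+1}^n\frac{y_m(2-y_m)}{m^2}-y_j^2\,I(j\ge1).$$

Let $\Delta_m=h_{m-1}-h_m=1/\{m(m+1)\}$. We have $(2-y_m)/m^2\ge2\Delta_m$ and $h_j^2=\sum_{m>j}(2h_m\Delta_m+\Delta_m^2)$. Hence
$$w_j\ge\frac13\Big(h_j^2-\sum_{m>j}\Delta_m^2\Big)-\frac{h_j^2}9I(j\ge1).$$
For $j\le n-2$, the numbers $\Delta_m/h_j$, $j<m\le n$, sum to 1, and none exceeds $(j+3)/(2j+4)$. Their squares sum to at most $5/9$ if $j\ge1$, and to at most $3/4$ if $j=0$. It follows that
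$$w_j\ge h_j^2/27\quad(j\le n-2),\qquad w_{n-1}=-h_{n-1}^2/9 .\tag{3.4}$$

The second term of (2.1) repairs the one negative coefficient. Put $b=h_{n-1}^2/8$ and $\rho=n/(n-1)$. That term equals $nb\hat e_{n-1}$ at the index $m=n$, and adds
$$2nb\,E(\varepsilon_n\hat e_{n-1})+n^2b^2E\hat e_{n-1}^2\tag{3.5}$$
to the expected loss. By Lemma 3.1(ii),
$$nE(\varepsilon_n\hat e_{n-1})=E(\eta_{n-1}[\varphi]\varphi_{n-1})+\frac{A_{n-1}}{n-1},\qquad E\hat e_{n-1}^2=a_{n-1}+\frac{A_{n-1}}{(n-1)^2}.$$

With $f(s)=\varphi(t_n+s/n)$, Fubini's theorem gives
$$E(\eta_{n-1}[\varphi]\varphi_{n-1})=E\{f(\omega)f(\omega+\omega')\}-a_{n-1}\le\tfrac12\{Ef(\omega+\omega')^2-a_{n-1}\}.$$
The density of $\omega'/n$ is at most $\rho$ times that of $\omega'/(n-1)$, so $Ef(\omega+\omega')^2\le\rho a_{n-2}$. Since $n^2b\le1/72$, the quantity (3.5) is at most
$$b\Big\{-\frac{71}{72}a_{n-1}+\rho a_{n-2}+2.02(\rho-1)A_{n-1}\Big\}.$$

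The net coefficient of $a_{n-1}$ in the saving is thus at least $(71/576-1/9)h_{n-1}^2=7h_{n-1}^2/576$. For $j\le n-2$ we have $h_j\ge2\rho h_{n-1}$. By (3.4), the net coefficient of $a_j$ is at least
$$h_j^2\Big(\frac1{27}-\frac{3.02\rho-2.02}{32\rho^2}\Big)\ge h_j^2\Big(\frac1{27}-\frac{1.13}{32}\Big)\ge\frac{h_j^2}{600}.$$

By (3.2), $R_n(e_n,F)-R_n(\tilde e,F)\ge\frac1{600}\int e^2\,Eh_{N(x)}^2\,dF$. Jensen's inequality gives
$$Eh_{N(x)}\ge\frac1{1+n\overline F(x)}-\frac1{n+1}\ge\frac23\,\frac{F(x)}{1+n\overline F(x)},$$
and the theorem follows. □

**PROOF OF THEOREM 2.2** For $n<n_0$ this follows from Theorem 2.1, so let $n$ be large. Fix a block. Given $z_0,\dots,z_n$, acceptance and the choice of $g$ are the same for all positions of $x$ in the block. Put $\theta_m=\varphi_m-g(z_m)$, so that (C3) reads $\|\theta+\varepsilon\|^2\le\frac32\gamma^2d$. Passing from $\tilde e$ to $e^*$ changes the loss in the block by
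$$Z=I(\text{accepted})\Big\{\|\theta\|^2-\sum_{m\in B_l}(\tilde e_m-\varphi_m)^2\Big\}.$$
We shall prove that
$$EZ\le CS/r .\tag{3.6}$$
There are at most $\log n$ blocks, so (3.2), (3.6) and Theorem 2.1 then give the result.

Set $s=r^2\sqrt S$. Let $\Omega$ be the event on which

- $j/2\le nu_j\le2j$ and $u_j\le3/4$ for $r\le j\le n/2$;
- $\omega_j\le\sqrt r$ for all $j$;
- $\big|\sum_{i=r}^{j-1}\eta_i[\min(\varphi,s)]\big|\le rs\sqrt j$ for $r<j\le n$.

Binomial tail bounds and Lemma 3.1(i) give $P(\Omega^c)\le Cn\exp(-c\sqrt r)$, which is smaller than any negative power of $n$. We write $W=z_r-z_{2r}$, and note from (1.1) that $u_rW\le u_{2r}\varphi_{2r}$.

*Step 1: the event $\Omega^c$.* On acceptance, $\gamma\le2\hat e_q\le2rW$. Conditions (C1), (C3) and Lemma 3.2 therefore give
$$Z\le Cnr^2W^2+3\sum_{m\in B_l}\varphi_m^2\le Cn^4S\,u_r^{-3}(1-u_{\lfloor n/2\rfloor})^{-3}.$$
The $u_j$ are beta variables, and the last expression has second moment at most $n^CS^2$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $S/r$ to $EZ$.

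In the remaining steps we work on $\Omega$ and suppose that the block is accepted.

*Step 2: bounds on the true MRL and the errors.* Lemma 3.2 shows that $\varphi_r$, $\varphi_{2r}$ and $W$ are at most $C\sqrt{rS}$. For $r\le j\le q$,
$$u_j\varphi_j=\int_{z_j}^{z_r}\overline F+u_r\varphi_r\le\frac2n(j\hat e_j+r\varphi_r).$$
Hence $\varphi_j\le4\hat e_j+4\varphi_r$, and by (C1) both $\hat e_j$ and $\varphi_j$ are at most $Cr^{3/2}\sqrt S$. For $j\ge r$ we have $t_j-t_{j+1}\le r^{-1/2}$, so (3.1) gives
$$\varphi_j\exp(-r^{-1/2})\le\varphi(t)\le\varphi_{j+1}\exp(r^{-1/2}),\qquad t_{j+1}\le t\le t_j .\tag{3.7}$$

Thus $\varphi\le s$ on $[t_q,t_r]$, $|\varepsilon_r|\le s$ and $\gamma\le2s$. Lemma 3.1(ii) and the definition of $\Omega$ now yield
$$|\varepsilon_j|\le2r^3\sqrt{S/j}\quad(r\le j\le q),\qquad\|\varepsilon\|^2\le r^7S,\qquad\|\theta\|^2\le3r^7S,\tag{3.8}$$
where the last bound also uses (C3). Since $|\tilde e_m-\hat e_m|\le s/m$ in the block,
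$$Z\le\|\theta\|^2-\|\varepsilon\|^2+2\|\varepsilon\|\,s\sqrt{2/m_l}\le\|\theta\|^2-\|\varepsilon\|^2+S/r .$$

*Step 3: the case $\gamma\le r^{-5}\sqrt S$.* By (C3) and (3.8),
$$\|\theta\|^2-\|\varepsilon\|^2\le\|\theta+\varepsilon\|^2+2\|\theta+\varepsilon\|\,\|\varepsilon\|\le S/r .$$

*Step 4: the case $\gamma>r^{-5}\sqrt S$.* For $p\le j\le q$, (3.8) gives $|\varepsilon_j|\le2r^8\gamma/\sqrt p\le\gamma/d$. By (C2) and (3.7), $\varphi=\psi_l$ on $[t_q,t_p]$. Therefore
$$\varepsilon_m-\zeta_m=p\varepsilon_p/m,\qquad m\in B_l,\tag{3.9}$$
and $\|\varepsilon-\zeta\|\le2r^8\gamma\sqrt{2p/m_l}\le\gamma$. Also $\|\theta\|^2\le3r^{17}\gamma^2\le\gamma^2m_l/2$.

Apply Lemma 3.3 with $\kappa=0.1$ to the zero vector and to each of the $K+1$ vectors $(\varphi_m-g_i(z_m))$. Outside an event of probability $2(K+2)\exp(-cd)$, we obtain $\|\zeta\|^2\ge0.9\gamma^2d$ and
$$0.9(\|\theta\|^2+\gamma^2d)\le\|\theta+\zeta\|^2\le(\sqrt{1.5d}+1)^2\gamma^2\le1.55\gamma^2d .$$
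It follows that
$$\|\theta\|^2\le0.73\gamma^2d\le(\sqrt{0.9d}-1)^2\gamma^2\le\|\varepsilon\|^2 .$$
By (3.8), the exceptional event contributes at most $Cr^7S\exp(-cd)\le S/r$. This proves (3.6). □

**PROOF OF THEOREM 2.3** Constants may now depend on $F$.

For (a), Karamata's theorem gives $e(x)\sim x/(\nu-1)$. Thus $\varphi(-\log u)^2$ is regularly varying at $u=0$ with index $-2/\nu\in(-1,0)$. Lemma 3.1(iii) and Karamata's theorem give $R_n(e_n,F)\le C\varphi(\log n)^2/n$. Lemma 3.2 at $u=1/n$ gives $D_n(F)\ge c\varphi(\log n)^2/n$. Now apply Theorems 2.1 and 2.2.

In (b) we have $\varphi(t)=e_\infty+O(\exp(-\beta t))$, so A3 holds in both remaining parts.

*Step 1: moments.* By A3, $\varphi(t')\le C\varphi(t)\exp(|t'-t|/8)$ for all $t,t'$. The residual life at age $Q(t)$ is distributed as
$$Q(t+\omega)-Q(t)\le\varphi(t)+\int_t^{t+\omega}\varphi\le C\varphi(t)\exp(\omega/8).$$
Given $\mathcal F_m$, $\hat e_m$ is the mean of $m$ independent residual lives. Put $\tau_m=\log\{(n+1)/(m+1)\}$. The beta distribution of $u_m$ gives $E\exp(|t_m-\tau_m|/2)\le C$. Hence
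$$E\varphi_m^4\le C\varphi(\tau_m)^4,\qquad E(\varepsilon_m^4\mid\mathcal F_m)\le C\varphi_m^4/(m+1)^2 .\tag{3.10}$$

Moreover $mE\varepsilon_m^2=A_m/m=E\varphi(t_m+\omega)^2$. As $\tau_m\to\infty$, the ratio $\varphi(t_m+\omega)/\varphi(\tau_m)$ tends to 1 in probability and has bounded fourth moment. Therefore
$$mE\varepsilon_m^2=(1+o(1))\varphi(\tau_m)^2\qquad\text{uniformly for }m\ge1,\ \tau_m\ge d^6 .\tag{3.11}$$

*Step 2: one block.* Call a block *interior* if $\tau_q\ge d^6$, and put $\gamma_l=\varphi(\tau_q)$. Consider an arbitrary sequence of interior blocks, one for each $n$.

By (3.10), with probability at least $1-Cd^8/r$ we have $|\varepsilon_j|\le\varphi_j/d^2$ for all $j\ge r$. On $\Omega$ we have $|t_j-\tau_j|\le1$ for $r\le j\le2q$, so A3 gives $\varphi/\gamma_l=1+O(d^{-2})$ on $[t_{2q},t_p]$. Thus, with probability tending to 1, $\gamma/\gamma_l=1+O(d^{-2})$ and both (C2) and (3.9) hold. In particular $\|\varepsilon-\zeta\|=o_P(\gamma_l)$.

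On the same events, the second part of A3 gives $\hat e_j\le C\sqrt{\log n}\,\varphi_r$ for $r\le j\le q$. By (3.1) and the first part of A3,
$$W=\int_{t_{2r}}^{t_r}\varphi-(\varphi_r-\varphi_{2r})=(\log2+o_P(1))\varphi_r .$$
So (C1) also holds with probability tending to 1.

Let $Y=\|\varepsilon\|^2/(\gamma_l^2d)$. Lemma 3.3 with $\theta=0$ and arbitrary $\kappa$ shows that $E(1-Y)_+\to0$, and (3.11) shows that $EY\to1$. Hence $Y\to1$ in $L^1$.

Suppose now that some candidate satisfies
$$\sum_{m\in B_l}\{\varphi_m-g_i(z_m)\}^2=o_P(\gamma_l^2d).\tag{3.12}$$
Then the selected candidate has $\|\theta+\varepsilon\|^2\le(1+o_P(1))\gamma_l^2d$, and the block is accepted with probability tending to 1. Lemma 3.3, applied to each candidate with arbitrary $\kappa$, gives $\|\theta\|^2=o_P(\gamma_l^2d)$.

Whether or not the block is accepted, the loss of $e^*$ in it is at most
$$2\|\varepsilon\|^2+12d\hat e_q^2+2\sum_{m\in B_l}\hat e_m^2/m^2 .$$
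After division by $\gamma_l^2d$ this is uniformly integrable, by (3.10) and the $L^1$ convergence of $Y$. So the expected loss of $e^*$ in the block is $o(E\|\varepsilon\|^2)$. As the sequence was arbitrary, this is uniform over any family of interior blocks in which (3.12) holds along every sequence.

On all other blocks we may replace $e^*$ by $\tilde e$ when bounding the risk. Indeed, by (3.6) and Theorem 2.1, the total excess is at most $CS\log n/r=o(nR_n(e_n,F))$. Also, (3.10) bounds the expected loss of $e_n$ or $\tilde e$ at any index $m$ by $C\varphi(\tau_m)^2/(m+1)$.

*Step 3: part (b).* For large $n$, the blocks with $q\le n^{2\beta/(1+2\beta)}$ are interior. In them $\gamma=e_\infty+O_P(q^{-1/2}+(q/n)^\beta)$. For the candidate $g_0$, the sum in (3.12) is therefore $O_P(1+q(q/n)^{2\beta})=O_P(1)$. These blocks contribute $o(\log n)$ to (3.2).

Every other index has $m<m_2$ or $\tau_m\le\log n/(1+2\beta)+d+1$. For $1\le m<n$, the expected loss of $\tilde e$ is at most $E\varepsilon_m^2+a_m/m^2$. By (3.11), these indices contribute at most $(1+o(1))e_\infty^2\log n/(1+2\beta)$. In the same way $(n+1)R_n(e_n,F)\sim e_\infty^2\log n$, which proves (b).

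*Step 4: part (c).* In an interior block $q/n\le2\exp(-d^6)$. For the pilot in A4, the sum in (3.12) is $O_P(\gamma_l^2q(\log n)^{2k}/n)=o_P(\gamma_l^2)$. Thus the interior blocks contribute $o(nR_n(e_n,F))$.

Put $T=\log n$, $v=2d^6$ and $J(t)=\int_0^t\varphi^2$. The other indices have $m<m_2$ or $\tau_m\le v$, and contribute $O(d\varphi(T)^2+J(v))$. The first part of A3 gives $J(T)\ge c\sqrt T\varphi(T)^2$. The second gives
$$J(v)\le Cv\varphi(v)^2\log v,\qquad J(T)\ge cv\varphi(v)^2\log(T/v).$$
Since $d=o(\sqrt T)$ and $\log v=o(\log T)$, we get $d\varphi(T)^2+J(v)=o(J(T))$. Summing (3.11) then gives $(n+1)R_n(e_n,F)\ge cJ(T)$, so the efficiency tends to infinity.

*Step 5: the three families.* If $F$ has a positive continuous failure rate $\Lambda'$, then (3.1) gives $(\log\varphi)'(t)=1-1/\{\Lambda'(x)e(x)\}$ at $x=Q(t)$. The usual expansions of the incomplete gamma function and the normal tail give the following.

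- For the gamma family, $\Lambda'e=1+O(1/t)$ and $\varphi$ has a positive limit.
- For Weibull shape $\alpha$, $\Lambda'e=1+O(1/t)$ and $\varphi(t)\sim ct^{1/\alpha-1}$.
- For the lognormal family, $\Lambda'e=1+O(t^{-1/2})$ and $\varphi$ is asymptotic to an increasing function.

So A3 holds, provided that $\alpha\le2$ in the Weibull case.

In each family choose $\hat\vartheta$ to minimize, within $1/n$, the uniform distance between $F_\vartheta$ and the empirical distribution function on $[0,X_{(\lfloor n/2\rfloor)}]$. Take the MRL of $F_{\hat\vartheta}$ as pilot. If $F=F_{\vartheta_0}$, then $F_{\hat\vartheta}-F=O_P(n^{-1/2})$ uniformly on $[0,F^{-1}(0.4)]$.

The ratio of two quantiles tends to 1 or $\infty$ at the ends of the shape range. Hence $\hat\vartheta$ stays in a compact set with probability tending to 1, and is consistent by identifiability on that interval. The two partial derivatives of $F_\vartheta$ are linearly independent there, so $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$.

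Finally, $\nabla_\vartheta e_\vartheta(x)$ is the covariance of $X$ and the score, given $X>x$. For $\vartheta$ near $\vartheta_0$ and $\Lambda(x)\ge1$, the residual coefficient of variation is bounded. The conditional second moment of the score is bounded by a constant times a power of $\Lambda(x)$. The same is therefore true of $|\nabla_\vartheta\log e_\vartheta(x)|$, and the mean value theorem gives A4. □

**PROOF OF THEOREM 2.4** (a) We use a result of Karlin (1958): in a one-parameter natural exponential family whose parameter space is the whole real line, the sample mean is admissible for the mean under squared error. By strict convexity, any estimator with no larger risk, randomized or not, equals it almost surely.

Let $F=\pi U+(1-\pi)G_\vartheta$ with $0<\pi<1$. Here $U$ is uniform on $(0,x)$, and $G_\vartheta$ has density proportional to $\exp(\vartheta y-y^2/2)$ on $y>x$. The risk of the competitor minus that of $e_n(x)$ is
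$$\sum_{k=0}^n\binom nk\pi^k(1-\pi)^{n-k}H_k(\vartheta),$$
where $H_k$ is the difference given that exactly $k$ observations fall below $x$.

Suppose that the estimators agree almost everywhere when fewer than $k$ fall below $x$. Dividing by $\pi^k$ and letting $\pi\to0$ gives $H_k(\vartheta)\le0$ for all $\vartheta$. If $k<n$, Karlin's result gives agreement for $k$ as well. If $k=n$, the conditional second moment of the competitor is free of $\vartheta$ and at most $4e(x)^2$. Since $e(x)\to0$ as $\vartheta\to-\infty$, the competitor is zero there. Induction on $k$ proves (a).

(b) Suppose that the efficiency at $F$ tends to infinity along a subsequence, to which we pass. Let $R_n(e_n,F)=O(c_n)$. Let $G_n$ have uniformly bounded densities with respect to $F$, and chi-square distance $O(1/n)$ from $F$. Samples from $G_n$ are contiguous to samples from $F$, so $\int(\delta_n-e)^2dG_n=o_P(c_n)$ under $G_n$ too. Hence
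$$\liminf c_n^{-1}R_n(\delta_n,G_n)\ge\liminf c_n^{-1}\int(e_{G_n}-e)^2dG_n .\tag{3.13}$$
We obtain a contradiction by making the right side arbitrarily large while $\limsup c_n^{-1}R_n(e_n,G_n)$ stays bounded.

If $\int e^2dF/\overline F<\infty$, take $c_n=1/n$ and $dG_n=(1+k\chi/\sqrt n)\,dF$, where $\chi=\operatorname{sign}(F-\frac12)$. Lemma 3.1(iii) gives $\limsup nR_n(e_n,G_n)\le3\int e^2dF/\overline F$ for every $k$. On the other hand,
$$\sqrt n\{e_{G_n}(x)-e(x)\}\to k\operatorname{Cov}(X,\chi(X)\mid X>x),$$
and the covariance is positive when $F(x)<1/2$. By Fatou's lemma the right side of (3.13) is at least $ck^2$. For Weibull shape $\alpha$, the integral $\int e^2dF/\overline F=\int_0^\infty\varphi^2$ is finite exactly when $\alpha>2$.

In the regularly varying case choose $x_n$ with $\overline F(x_n)=k/n$, and take $c_n=x_n^2/n$. Let $G_n$ agree with $F$ on $[0,x_n]$, and spread the remaining mass over $(x_n,(1+1/k)x_n]$ in proportion to $F$. For fixed $k$, regular variation gives the required density and chi-square bounds.

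Below $x_n$ we have $e_{G_n}\le e$, and above it $e_{G_n}\le x_n/k$. Lemma 3.1(iii) and Karamata's theorem give $\limsup c_n^{-1}R_n(e_n,G_n)\le C$, with $C$ free of $k$. For large $k$, the right side of (3.13) is at least $k\{1/(\nu-1)-1/k\}^2$. Letting $k$ grow completes the proof in both cases. □

## 4. Numerical Study

The risk of $\tilde e$ can be evaluated without simulation. For the linear MRL family $\overline F(x)=(1+\xi x)_+^{-1/\xi}$, $\xi<1/2$, the moment $a_m$ is proportional to $\Gamma(m+1-2\xi)/m!$, and $A_m=ma_m/(1-2\xi)$. Table 4.1 follows from the formulas at the start of the proof of Theorem 2.1. The second term of (2.1) does not affect the digits shown.

< Table 4.1 > Efficiency of $\tilde e$ relative to the empirical estimator.

| Distribution | $n=10$ | $n=100$ |
|---|---|---|
| Uniform ($\xi=-1$) | 1.041 | 1.005 |
| Exponential ($\xi=0$) | 1.105 | 1.093 |
| Pareto ($\xi=1/4$) | 1.124 | 1.142 |

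These gains are far larger than the universal bound in Theorem 2.1. They are not directly comparable with ratios at single deciles, since (1.3) includes the extreme ages.

The constant $n_0$ that our proof requires is far beyond practical sample sizes. Thus $e^*$ shows what can be achieved in principle, while $\tilde e$ can be used at any $n\ge2$. Neither estimator is continuous in $x$, and the domination results concern complete samples and the risk (1.3) only.
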